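# Occam's razor for nonparametric graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regular parametric families, a Bayes factor discards a superfluous edge on its own, so greedy equivalence search (GES) is consistent under a fixed prior. Aragam (2024) extended GES to nonparametric models by combining smoothness-adaptive priors on the conditional densities with a prior on graphs that changes with the sample size $n$. We ask whether this dependence on $n$ can be removed, and find a sharp threshold. For positive $\beta$-Hölder densities on $d$ variables, some fixed, adaptive, decomposable prior makes GES consistent if and only if $d\le 4\beta+2$. For Lipschitz densities, this means $d\le 6$. Above the threshold, the smallest edge penalty that works is $n^{1-4\beta/(d-2)}$, up to a logarithmic factor. The lower bound holds for every adaptive prior, at a faithful distribution that does not change with $n$. The upper bound is attained by one prior that depends on neither $n$ nor $\beta$.

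## 1 Introduction

A familiar argument for Bayesian structure learning is that it needs no complexity penalty. A larger model spreads its prior more thinly, so the marginal likelihood prefers the smaller of two correct models. For Gaussian and multinomial directed acyclic graph (DAG) models, this automatic Occam's razor is what makes GES consistent (Chickering, 2002).

Aragam (2024) runs GES on posterior odds between nonparametric DAG models. Each conditional density receives an independent prior of the kind used in adaptive density estimation. The graph $G$ receives prior weight proportional to $\exp\{-\Gamma n\varepsilon_n^2(G)\}$, where $\varepsilon_n(G)$ is the estimation rate of its model. For Lipschitz densities, giving a node all $d-1$ possible parents then incurs a penalty of order $n^{d/(d+2)}$. This prior must be replaced whenever a new observation arrives.

Is such a penalty needed, and if so, how large must it be?

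The difficulty is the following. Suppose that $Y\perp X\mid Z$, where $Z$ has $s$ coordinates. A nonparametric posterior never resolves the finest features of $p(y\mid z)$. If $p(x\mid z)$ has the same features, then $X$ is a proxy for them, and the false edge $X\to Y$ improves the fit. We show that the gain can be neutralized exactly when $s\le4\beta$. Otherwise it reaches order $n^{1-4\beta/s}$, whichever adaptive priors are used.

### 1.1 Related work

Sufficient conditions for consistency of nonparametric Bayes factors were given by Dass and Lee (2004), Ghosal, Lember and van der Vaart (2008), McVinish, Rousseau and Mengersen (2009), and Yang and Pati (2017). Roughly, they cover point nulls, or require the larger model to put less mass near the truth, possibly through weights that depend on $n$. Adaptive priors on two infinite-dimensional models have no such ordering built in. We know of no earlier result that determines when weights are unavoidable, or their necessary size.

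Without smoothness, conditional independence is hard to test by any method (Shah and Peters, 2020; Sutherland, 2026). Our obstruction is different, since consistent tests exist under equicontinuity (Boeken et al., 2026).

That independent priors can mishandle confounding was observed by Robins and Ritov (1997); see also Hahn et al. (2018). The boundary $s=4\beta$ is known from frequentist estimation of quantities such as the expected conditional covariance. Our lower bound borrows the shared random signs of Robins et al. (2009). In Bayesian effect estimation, Ray and van der Vaart (2020) obtain robustness by letting the prior depend on a propensity score. A decomposable prior cannot do this, and we reach the boundary without it.

We also use non-local priors (Johnson and Rossell, 2010), priors on nets (Barron and Cover, 1991), sign mixtures (Ingster and Suslina, 2003), and the square-root argument of Walker (2004). One step combines the reverse information projection (Li, 1999) with averaging over $X$ given $Z$, as in Grünwald, Henzi and Lardy (2024).

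### 1.2 Overview

Section 3 gives the lower bound and Section 4 constructs a prior that matches it. Theorem 5.1 states the consequence for GES. All proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $Sk=S\cup\{k\}$. Integrals and norms refer to Lebesgue measure on the relevant unit cube, and $\mathbb E$ refers to the true density $p$. "W.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $n$. The symbol $\Lambda$ denotes a quantity $C(\log n)^{C'}$, with $C'$ depending only on $(d,\beta)$. These may change between lines, and inequalities are asserted for large $n$. Put
$$\kappa(s)=\max\{0,\,1-4\beta/s\},\qquad \kappa(0)=0 .$$

### 2.1 Graphical models

A density is *faithful* to a DAG if its conditional independences are exactly the $d$-separations of that DAG. Let $G_{kj}$ be $G$ with the edge $k\to j$ added.

GES starts at the empty graph. It moves from the current equivalence class to that of $H'$ whenever $H'$ arises from a member $H$ by adding one edge and the posterior odds of $H'$ against $H$ exceed a fixed $\lambda>0$. When no such move remains, it does the same with deletions. Any admissible move may be taken.

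We always compare $H'$ with the member $H$ from which it arose, as in Chickering's operators and Aragam's definition of local consistency. Aragam's pseudocode instead compares it with a stored representative of the class.

### 2.2 Function spaces and smoothness

Let $C^\beta$ be the Hölder space, with $\beta=1$ meaning Lipschitz. Let $\mathcal D_\beta$ be the set of strictly positive densities in $C^\beta([0,1]^d)$. Their marginals and conditionals are also positive and $C^\beta$.

A *conditional probability density* (CPD) with parents $S$ is a positive measurable function $f(y\mid x_S)$ with $\int f\,dy=1$. Trigonometric polynomials will have period 2, and degree is measured in each variable separately. Let $\mathcal C_S(J,B)$ be the set of trigonometric polynomials of degree at most $J$ that are bounded by $B$ everywhere, and that restrict on the cube to a CPD bounded below by $1/B$.

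**Fact 2.1.**

(a) The set $\mathcal C_S(J,B)$ is compact and convex. For $\varepsilon\le B$, each of its subsets contains a uniform $\varepsilon$-net of size at most $(3B/\varepsilon)^{(2J+1)^{|S|+1}}$.

(b) Let $f\ge1/L$ be a CPD, possibly with a vector response, such that $\|f\|_{C^\alpha}\le L$. For large $J$ there is a trigonometric polynomial $f_J$ of degree at most $J$ that is a CPD on the cube, has global $C^\alpha$ norm at most $C$, and satisfies $\|f-f_J\|_\infty\le CJ^{-\alpha}$. The constants depend only on $\alpha$, $L$ and the dimension.

Part (a) is the volume bound, and all nets below are chosen to satisfy it. For (b), extend $f$ periodically, convolve with the de la Vallée Poussin kernel, and subtract $\int f_J\,dy-1$.

### 2.3 Priors and posteriors

A *structural prior* draws the CPDs independently, using a prior $\Pi_{j,S}$ for node $j$ with parents $S$. For a fixed node $j$ and a finite measure $\nu$ on CPDs, write
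$$\mathcal L(f)=\prod_{i=1}^n f(X_j^{(i)}\mid X_S^{(i)}),\qquad m(\nu)=\int\mathcal L(f)\,\nu(df).$$
If $j$ has parents $S$ in $G$, the Bayes factor of $G_{kj}$ against $G$ is
$$\operatorname{BF}(k\to j\mid S)=m(\Pi_{j,Sk})/m(\Pi_{j,S}).$$
A positive model prior $\pi_n$ subtracts the *penalty* $\log\{\pi_n(G)/\pi_n(G_{kj})\}$ from $\log \operatorname{BF}$.

**Definition 2.2.** A structural prior is *adaptive* if it does not depend on $n$ and, for every $\alpha,L>0$, there is $C$ such that
$$\Pi_{j,S}\Big\{f:\int f_0\log(f_0/f)\le\varepsilon^2\Big\}\ge\exp\big\{-C\varepsilon^{-(|S|+1)/\alpha}\log^C(1/\varepsilon)\big\}$$
for all $j,S$, all $\varepsilon<1/C$, and all CPDs $f_0\ge1/L$ with $\|f_0\|_{C^\alpha}\le L$.

This is the usual prior mass condition for adaptive rates (Shen, Tokdar and Ghosal, 2013; Norets and Pati, 2017), here required uniformly over Hölder balls.

## 3 False edges

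**Theorem 3.1.** *Fix an adaptive structural prior, a set $S$ with $s=|S|>4\beta$, distinct nodes $j,k\notin S$, and a sequence $\tau_n=o(n^{1-4\beta/s})$. There is a faithful $p\in\mathcal D_\beta$ with $X_j\perp X_k\mid X_S$ such that*
$$\limsup_{n\to\infty}\Pr\big\{\log\operatorname{BF}(k\to j\mid S)\ge\tau_n\ \text{ and }\ \log\operatorname{BF}(j\to k\mid S)\ge\tau_n\big\}=1 .$$
*Its skeleton is the complete graph on $S\cup\{j,k\}$ minus the edge $jk$. The density can be taken arbitrarily close to uniform in $C^\beta$.*

The proof uses only that the larger model charges $n^{o(1)}$ for infinitely smooth CPDs. It makes no assumption about the prior of the smaller model.

**Remark 3.1.** A minimax testing argument would require a mixture of null distributions to be indistinguishable from an alternative. For the same perturbations, that calculation yields only the smaller exponent $(s-4\beta)/(s+4\beta)$. We allow the mixture to be distinguishable, and bound how much likelihood a null prior can gain from this.

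## 4 Bayesian model selection with a fixed prior

### 4.1 Random signs

The smaller model must profit from features that it cannot estimate. It can do so by averaging over their signs.

Let $V_1,\dots,V_K$, with $K\le n$, be functions with disjoint supports and $|V_c|\le1$. Given numbers $a_c\ge0$ and $t>0$, put
$$\delta=\log^{-2}n,\qquad \sigma_c=\begin{cases}\sqrt{t/(na_c)}&\text{if }na_c\ge t/\delta^2,\\0&\text{otherwise.}\end{cases}$$
Let $\Theta_{n,t,a}$ be the law of independent variables $\theta_c$ drawn as follows. With probability $1/n$, the variable $\theta_c$ is uniform on $[-\delta,\delta]$. Otherwise it equals $\pm\sigma_c$ with a fair sign.

**Lemma 4.1.** *Let $W_1,\dots,W_n$ be i.i.d., with $\mathbb E|V_c|\le a_c$ and $t\le\delta^4$. Put $\mathcal E=\sum_c n(\mathbb EV_c)^2/a_c$, where $0/0=0$. With probability at least $1-C\log^{-2}n$,*
$$\log\int\prod_{i=1}^n\Big\{1+\sum_c\theta_cV_c(W_i)\Big\}\,d\Theta_{n,t,a}\ \ge\ \frac{t\mathcal E}{5}-C(1+Kt^2\log^4n).$$
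*The constants, and the required size of $n$, are absolute.*

Heuristically, this explains the threshold. At resolution $J$ there are $K=J^s$ cells, and a proxy with smoothness $\beta$ can gain about $J^{-2\beta}\mathcal E$. Taking $t\approx J^{-2\beta}$ matches that gain at a cost of $J^{s-4\beta}$. Only resolutions with $J^s\le n$ need this treatment.

### 4.2 Prior construction

The prior is built from three kinds of finite measure.

**Sieves.** These provide adaptation. Let $b_S=\cos(2\pi y)\prod_{k\in S}\cos(2\pi x_k)$. For $i\ge1$, let $\mathcal G_i$ be a $2^{-i^2}$-net in
$$\Big\{g\in\mathcal C_S(2^i,i):\Big|\int g\,b_S\Big|\ge2^{-i^2}\Big\}.$$
Let $\mu_S^i$ give mass $w_i=\exp(-i^32^{i(|S|+1)})$ to each point of $\mathcal G_i$, and put $\mu_S=\sum_i\mu_S^i$. By Fact 2.1(a),
$$|\mathcal G_i|\sqrt{w_i}\le C\exp(-2^{i(|S|+1)}).\tag{1}$$

**Sign mixtures.** These compete with the sieves of larger models. Fix a parent set $T$, with $s=|T|$ and $z=x_T$. A *component* is specified by:

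- integers $N\ge5$, $J\ge1$, $u\ge1$ and $\ell\ge0$, with $2^{\ell s}\le N$;
- a number $t\in\{2^{-1},2^{-2},\dots\}$ and a monomial $\psi$ in $s$ variables;
- two points $\bar f,h$ of a fixed $N^{-2}$-net $\mathcal N$ in $\mathcal C_T(2J,\log^2N)$.

For a dyadic cell $c\subset[0,1]^s$ of side $2^{-\ell}$ and lower corner $z_c$, let $\psi_c(z)=\psi(2^\ell(z-z_c))1(z\in c)$. Define
$$e_u=\operatorname{sign}(h-\bar f)\,1\big(|h/\bar f-1|\ge u/N\big),\qquad \alpha_c=\int_{[0,1]\times c}e_u^2,$$
$$V_c=\tfrac12\psi_c\Big(e_u-\int e_u\bar f\,dy\Big),\qquad a_c=\alpha_c\log^3N .$$
The component is the law of $\bar f\,(1+\sum_c\theta_cV_c)$ under $\Theta_{N,t,a}$. This function is a CPD because $\int V_c\bar f\,dy=0$. When $h=\bar f$, the component is the point mass at $\bar f$.

Weight the component by $|\mathcal N|^{-2}$ times the inverse squares of $N$, $J$, $u$, $\ell+1$, $\log_2(1/t)$, and one plus each exponent of $\psi$. Let $\tilde\nu_T$ be the weighted sum of all components.

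We now suppress CPDs that nearly omit a parent. For $k\in T$, let $\chi_{k,1},\chi_{k,2},\dots$ enumerate the products of functions $\cos(\pi r\,\cdot)$, $r\ge0$, in the variables $(y,x_T)$ that are nonconstant in $x_k$. Put
$$\Delta(f)=\min_{k\in T}\sup_{a\ge1}\frac1a\Big|\int f\chi_{k,a}\Big|,\qquad \omega(f)=\exp(-e^{1/\Delta(f)}),\qquad d\nu_T=\omega\,d\tilde\nu_T .$$
For $T=\emptyset$, set $\omega=1$.

**Padding.** This orders models that already contain superfluous parents. For nonempty $Q$ disjoint from $T$, let
$$\varphi_r=\cos(2\pi y)\prod_{k\in Q}\cos(2\pi2^{r^2}x_k),\qquad r\ge1.$$
Restrict $\nu_T$ to $\{\inf f\ge2^{1-r}\}$ and take its image under $f\mapsto f+2^{-r}\varphi_r$. Let $\nu_{T,Q}$ be the sum of these images with weights $r^{-1-|Q|}$. Put $\nu_{T,\emptyset}=\nu_T$.

The prior for every node with parents $S$ is
$$\Pi_S\ \propto\ \mu_S+\sum_{T\subset S}\nu_{T,S\setminus T}.\tag{2}$$
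It depends on neither $n$ nor $\beta$.

### 4.3 Model selection consistency

The main estimate compares the sieve of a larger model with the sign mixture of the correct one.

**Proposition 4.2.** *Let $p\in\mathcal D_\beta$, and suppose that $p(x_j\mid x_S)$ depends on exactly the parents in $T\subsetneq S$. Put $J_0=2^{\lceil(\log n)^{1/3}\rceil}$. Then w.h.p.*
$$\log m(\mu_S)-\log m(\nu_T)\le\Lambda n^{\kappa(|T|)}-J_0 .$$

Since $J_0$ exceeds every power of $\log n$, the right side tends to $-\infty$ when $|T|\le4\beta$, including at equality.

**Theorem 4.3.** *The prior (2) is adaptive. For every $\beta>0$ and $p\in\mathcal D_\beta$, the Bayes factor $\operatorname{BF}=\operatorname{BF}(k\to j\mid S)$ satisfies the following.*

*(a) If $X_j\not\perp X_k\mid X_S$, then $\log\operatorname{BF}\ge cn$ w.h.p.*

*(b) If $X_j\perp X_k\mid X_S$ and $|S|\le4\beta$, then $\operatorname{BF}\to0$ in probability.*

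*(c) If $X_j\perp X_k\mid X_S$ and $|S|>4\beta$, then $\log\operatorname{BF}\le\Lambda n^{1-4\beta/|S|}$ w.h.p.*

## 5 Structure consistency

Call GES *consistent on $\mathcal D_\beta$* if it returns the true equivalence class w.h.p. at every faithful $p\in\mathcal D_\beta$.

**Theorem 5.1.** *Fix $d\ge2$ and $\beta,\lambda>0$, and let $\kappa=\kappa(d-2)$.*

*(a) If $d\le4\beta+2$, GES with the prior (2) and the uniform model prior is consistent on $\mathcal D_\beta$.*

*(b) If $d>4\beta+2$, it is consistent with the prior (2) and a penalty of $n^\kappa(\log n)^{C(d,\beta)}$ per edge.*

*(c) If $d>4\beta+2$, take any adaptive structural prior and any model priors whose penalties are $o(n^\kappa)$. Then there are a faithful $p\in\mathcal D_\beta$ and a sequence of sample sizes along which GES is wrong w.h.p. Along this sequence, the posterior probability of the true class tends to zero in probability.*

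Two consequences deserve comment.

- For Lipschitz densities, no penalty is needed through six variables. At seven variables, the necessary and sufficient order is $n^{1/5}$ up to logarithms. The estimation-rate penalty has order $n^{7/9}$.
- Adaptation cannot be dropped from (c). If $\mu_S$ is deleted from (2), Appendix D gives consistency without a penalty for every $d$ and $\beta$. Thus, above the threshold, a fixed structural prior can be adaptive or consistent, but not both.

## 6 Discussion

Whether Occam's razor can be automatic depends on the ratio of the number of parents to the smoothness. When it can, the smaller model in our construction succeeds by collecting likelihood from many individually undetectable features.

Our bounds differ by a logarithmic factor above the threshold. The prior (2) is not designed for computation, and it charges discontinuous CPDs. We have not shown that standard mixture priors reach the threshold. Finally, the positive result concerns the comparisons made by GES. We do not claim that the posterior over all orderings concentrates on the true class.

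## A Proof of Theorem 3.1

Write $(Y,X,Z)=(X_j,X_k,X_S)$, and let the other coordinates be independent and uniform.

**One perturbation.** Fix a positive $C^\infty$ density $p_Z(z)\rho(x\mid z)f(y\mid z)$. Let $\phi(y)=\sqrt2\cos(2\pi y)$. Let $\Psi$ be smooth and supported in $(0,1)^s$, with $\int\Psi^2=1$. For constants $A,\eta>0$, put
$$J=\lceil(An)^{1/s}\rceil,\qquad a=\eta J^{-\beta},\qquad \zeta(z)=\sum_{c\in\{0,\dots,J-1\}^s}\xi_c\Psi(Jz-c),$$
where the $\xi_c$ are independent fair signs. Draw the data from
$$p_\xi=p_Z(z)\,\{\rho(x\mid z)+a\zeta(z)\phi(x)\}\,\{f(y\mid z)+a\zeta(z)\phi(y)\}.$$
This density is smooth and positive for large $n$, satisfies $X\perp Y\mid Z$, and lies within $C\eta$ of the original in $C^\beta$. Also $na^4\asymp n^{1-4\beta/s}\to\infty$.

*Numerator.* Let $H=\phi(x)\phi(y)/f(y\mid z)$. Put $v(z)=\int\phi^2/f\,dy$ and $\bar\phi(z)=\int\phi\rho\,dx$. Then
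$$\mathbb E_\xi H=a^2\int p_Zv\zeta^2+a\int p_Zv\bar\phi\,\zeta .$$
The first term is at least $ca^2$. The second has mean zero over $\xi$ and variance $O(a^2J^{-s})=o(a^4)$. Since $\sqrt n=o(na^2)$, the sample sum of $H$ is at least $cna^2$ w.h.p.

Put $g=f+c_1a^2\phi(x)\phi(y)$, with $c_1$ small. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$\log\{\mathcal L(g)/\mathcal L(f)\}\ge4c_2na^4\quad\text{w.h.p.},$$
where $c_2>0$ does not depend on $A$.

For every $\alpha$, the CPD $g$ stays in a fixed $C^\alpha$ ball. By Definition 2.2 with $\alpha$ large, the set $B=\{g':\int g\log(g/g')\le n^{-4}\}$ has prior mass $e^{-o(na^4)}$. For $g'\in B$, Pinsker's inequality gives
$$\mathbb E_\xi|\log(g'/g)|\le C\int g|\log(g/g')|\le C(n^{-4}+\|g-g'\|_1)\le Cn^{-2}.$$
Jensen's inequality for the prior conditioned on $B$, followed by Markov's inequality, now yields
$$\log\{m(\Pi_{j,Sk})/\mathcal L(f)\}\ge3c_2na^4\quad\text{w.h.p.}\tag{3}$$

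*Denominator.* Let $P_0=(p_Zf)^n$. Let $\bar P$ be the law of the $(Y,Z)$ sample averaged over $\xi$. With $\gamma_c=\int p_Zv\,\Psi(Jz-c)^2dz\le CJ^{-s}$,
$$\mathbb E_{P_0}\Big(\frac{d\bar P}{dP_0}\Big)^2=\mathbb E_{\xi,\xi'}\Big(1+a^2\sum_c\xi_c\xi_c'\gamma_c\Big)^n\le\exp\Big(\frac{n^2a^4}{2}\sum_c\gamma_c^2\Big)\le e^{Cna^4/A}.$$
Under $P_0$, the ratio $m(\Pi_{j,S})/\mathcal L(f)$ has mean one. By the Markov and Cauchy–Schwarz inequalities,
$$\bar P\big\{m(\Pi_{j,S})/\mathcal L(f)>e^{2c_2na^4}\big\}\le e^{(C/A-2c_2)na^4/2}.$$
This tends to zero for large $A$. With (3), it gives $\log\operatorname{BF}\ge c_2na^4$ w.h.p.

The same argument applies with $X$ and $Y$ exchanged. Hence, for every $\eta>0$ and every large $n$, some choice of $\xi$ makes the event in the theorem as likely as we wish.

**A single distribution.** Start with $p_0\propto\exp(\epsilon\sum x_ux_v)$, where $\epsilon>0$ is small and the sum runs over the edges of the stated skeleton. This density is positive and log-supermodular. Such a density is faithful to its concentration graph (Fallat et al., 2017, Theorem 6.1). That graph is chordal, so $p_0$ is faithful to a DAG.

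Set $n_0=1$ and apply the perturbation repeatedly. We obtain smooth densities $p_r$ and increasing sample sizes $n_r$ such that the event has probability at least $1-2^{-r}$ under $p_r^{n_r}$, and
$$\|p_{r+1}-p_r\|_{C^\beta}\le\epsilon'2^{-r}/n_r .$$
The limit $p$ satisfies $\|p^{n_r}-p_r^{n_r}\|_1\le2^{1-r}\epsilon'$, so the event has probability tending to one under $p^{n_r}$.

For small $\epsilon'$, the limit is positive and retains the conditional independences of $p_0$. Each of the finitely many conditional dependences of $p_0$ is an open condition in the uniform norm. Thus $p$ is faithful. ∎

## B Proof of Lemma 4.1

Put $\mathcal E_c=n(\mathbb EV_c)^2/a_c\le na_c$. Since the supports are disjoint, the integral is a product over $c$. Call $c$

- *sparse* if $\sigma_c=0$;
- *heavy* if $t\mathcal E_c>\delta^2$;
- *light* otherwise.

A sparse index has $t\mathcal E_c\le t^2/\delta^2$, so it is not heavy. Together, the sparse indices contribute at most $Kt^2\log^4n$ to $t\mathcal E$. For sparse and light indices we keep only the values $\pm\sigma_c$, which costs a factor no smaller than $(1-1/n)^K\ge1/4$. Let $\mathcal E_H$ and $\mathcal E_L$ be the sums of $\mathcal E_c$ over heavy and light indices.

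*Heavy indices.* Let $\theta_c^*=\delta\,\mathbb EV_c/(2a_c)$, so that $|\theta_c^*|\le\delta/2$. The interval $|\theta_c-\theta_c^*|\le1/n$ has prior mass at least $n^{-2}$, and the log likelihood is $2n$-Lipschitz. The factor for $c$ is therefore at least $n^{-3}\prod_i\{1+\theta_c^*V_c(W_i)\}$.

For $F=\sum_{\text{heavy}}\log(1+\theta_c^*V_c)$, we have
$$n\mathbb EF\ge(\delta/2-\delta^2/4)\mathcal E_H,\qquad n\mathbb EF^2\le\delta^2\mathcal E_H .$$
By Chebyshev's inequality, $\sum_iF(W_i)$ is within $\sqrt{\delta\mathcal E_H}$ of its mean with probability at least $1-\delta$. Each heavy index has $\delta\mathcal E_c>\delta^3/t\ge\log^2n$, which absorbs its cost of $3\log n$. The heavy indices thus contribute at least $\delta\mathcal E_H/4\ge t\mathcal E_H$ to the logarithm.

*Light indices.* Put $v_c=\sigma_cV_c$. Then $n\mathbb Ev_c^2\le t$ and $(n\mathbb Ev_c)^2=t\mathcal E_c$. The factor for $c$ is
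$$1+U_c=\tfrac12\prod_i\{1+v_c(W_i)\}+\tfrac12\prod_i\{1-v_c(W_i)\},\qquad U_c=\sum_{A}\prod_{i\in A}v_c(W_i),$$
where $A$ ranges over nonempty sets of even size. Every term of $\mathbb EU_c$ is nonnegative, so
$$\mathbb EU_c\ge\binom n2(\mathbb Ev_c)^2\ge t\mathcal E_c/4 .$$
For $c\ne c'$, only disjoint pairs of sets contribute to $\mathbb EU_cU_{c'}$. Hence $\operatorname{Cov}(U_c,U_{c'})\le0$.

Counting pairs of sets by the sizes of their intersection and differences gives
$$\mathbb EU_c^2\le\sum_{2r+k+k'\ge4}\frac{t^r(t\mathcal E_c)^{(k+k')/2}}{r!\,k!\,k'!}\le e^3\max(t,t\mathcal E_c)^2 .$$
Thus $\sum_{\text{light}}\mathbb EU_c^2\le D:=e^3(Kt^2+\delta^2t\mathcal E_L)$. By the Chebyshev and Markov inequalities, with probability at least $1-2\delta$,
$$\sum_{\text{light}}(U_c-U_c^2)\ge\frac{t\mathcal E_L}{4}-\sqrt{D/\delta}-D/\delta\ge\frac{t\mathcal E_L}{5}-1-CKt^2/\delta .$$

It remains to compare $\log(1+U_c)$ with $U_c-U_c^2$. Since $|v_c|\le\delta$,
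$$\mathbb E\exp\Big\{\delta^{-2}\sum_iv_c(W_i)^2\Big\}\le e^{2t/\delta^2}\le e^2.$$
So $\sum_iv_c(W_i)^2\le1/2$ for all light $c$, except with probability at most $ne^{2-1/(2\delta^2)}$. On that event, the arithmetic–geometric mean inequality gives $1+U_c\ge\prod_i\{1-v_c(W_i)^2\}^{1/2}\ge1/2$. Therefore $\log(1+U_c)\ge U_c-U_c^2$. Adding the contributions proves the lemma. ∎

## C Proof of Proposition 4.2

Let $f_0=p(x_j\mid x_S)$ depend on exactly the parents in $T\subset S$. Write $s=|T|$, $\kappa=\kappa(s)$ and $M=m(\nu_T)$. The two preliminary lemmas allow $T=S$.

**Lemma C.1.** *Let $\nu$ be a measure of finite mass $|\nu|$ on CPDs with parents $S$.*

*(a) $\mathbb E\{m(\nu)/\mathcal L(f_0)\}=|\nu|$.*

*(b) If $|\chi|\le1$ and $\int(f-f_0)\chi\ge\eta>0$ for $\nu$-almost every $f$, then $\mathbb E\sqrt{m(\nu)/\mathcal L(f_0)}\le\sqrt{|\nu|}\,e^{-cn\eta^2}$.*

*Proof.* Part (a) is Fubini's theorem. For (b), write $m(\nu)/|\nu|$ as a product of posterior predictive CPDs. Each predictive $\hat f$ lies in the same half-space, so $\|\hat f-f_0\|_1\ge\eta$. Since $p$ is bounded below, the conditional expectation of $\sqrt{\hat f/f_0}$ at the next observation is at most $1-c\eta^2$. Iterate. ∎

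**Lemma C.2.** *The function $\omega$ is bounded away from zero on an $L^1$ neighbourhood of $f_0$. Moreover, $M\ge\mathcal L(f_0)\exp(-n^{1-c_0})$ for some $c_0\in(0,1)$.*

*Proof.* The function $\Delta$ is $L^1$-continuous, and $\Delta(f_0)>0$ by completeness of the cosine system. This proves the first claim.

By Fact 2.1(a), a component with $N=n$, a monomial of bounded degree, and all other integer indices at most $n^2$ has weight at least
$$\exp(-\Lambda J^{s+1}).\tag{4}$$
Take $J=\lfloor n^{1/(s+2)}\rfloor$. Fact 2.1(b) supplies a net point within $CJ^{-\beta}+n^{-2}$ of $f_0$. Its point mass gives $\log\{M/\mathcal L(f_0)\}\ge-CnJ^{-\beta}-\Lambda J^{s+1}$. ∎

Now let $T\subsetneq S$. Write $Y=X_j$, $Z=X_T$ and $X=X_{S\setminus T}$, with joint density $p_Z(z)\rho(x\mid z)f_0(y\mid z)$.

By (1), the levels $i$ with $2^{i(s+2)}>n$ have total mass at most $Ce^{-n}$. By Lemmas C.1(a) and C.2, they contribute at most $e^{-n/2}M$ w.h.p. Each remaining level has $i\le\log n$. Fix one and put $J=\max(2^i,J_0)$, so that $J^{s+2}\le n$. All bounds below are uniform in $i$.

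**Step 1: a reference CPD.** Let $f^*$ maximize $\mathbb E\log f$ over $\mathcal C=\mathcal C_T(2J,\log^2n)$. Differentiating along segments gives $\mathbb E(h/f^*)\le1$ for every $h\in\mathcal C$. Let $\bar f$ be a nearest point of the net $\mathcal N$. Then
$$\mathbb E(h/\bar f)\le1+1/n\qquad(h\in\mathcal C).\tag{5}$$
Fact 2.1(b) gives $\mathbb E\log(f_0/f^*)\le CJ_0^{-\beta}$. By Pinsker's inequality, $\|\bar f-f_0\|_1\to0$.

**Step 2: the gain from extra parents.** For $g\in\mathcal G_i$, put $v=g/\bar f-1$, and let $\gamma=\log^{-5}n$. We have $1+v\le\log^3n$ and
$$2\sqrt{1+v}-2=v-\frac{v^2}{(1+\sqrt{1+v})^2}.$$
Since $p$ is bounded below,
$$2\mathbb E\sqrt{g/\bar f}-2\le\mathbb Ev-3\gamma\|v\|_2^2.\tag{6}$$

Let $\hat\rho$ be the degree-$J$ approximation to $\rho$ from Fact 2.1(b). If $s=0$, take $\hat\rho=\rho$ instead. Put
$$w=\rho-\hat\rho,\qquad R=(f_0-\bar f)p_Z .$$
Then $\|w\|_\infty\le CJ^{-\beta}$ and $\|w\|_{C^\beta}\le C$. The average $\int g\hat\rho\,dx$ belongs to $\mathcal C$. Applying (5) to it, and using $\int w\,dx=0$ and $\int v\bar f\,dy=0$, we obtain
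$$\mathbb Ev\le1/n+\int vwR.\tag{7}$$
Steps 3 and 4 bound this integral when $s\ge1$.

**Step 3: the finest scale.** Let $P_\ell$ be the $L^2(dz)$ projection onto functions that are polynomials of total degree at most $\lceil\beta\rceil+s(s+2)$ on each dyadic cell of side $2^{-\ell}$. Then $\|w-P_\ell w\|_\infty\le C2^{-\ell\beta}$. Put $L=\lfloor s^{-1}\log_2n\rfloor$.

Fix $(x,y)$ and a cell of level $L$, and write
$$vR=v\,(f_0p_Z)-(g-\bar f)\,p_Z .$$
The factors $f_0p_Z$ and $p_Z$ are within $C2^{-L\beta}$ of bounded polynomials of degree less than $\beta$. By Bernstein's inequality, derivatives of $v$ and $g-\bar f$ of any fixed order $k$ are at most $\Lambda J^k$. These two functions are therefore within
$$\Lambda(J2^{-L})^{s(s+2)}\le\Lambda n^{-2}$$
of their Taylor polynomials of degree less than $s(s+2)$.

It follows that $vR$ differs pointwise by at most $\Lambda(2^{-L\beta}|v|+n^{-2})$ from a polynomial orthogonal to $w-P_Lw$. Hence
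$$\Big|\int vR\,(w-P_Lw)\Big|\le\Lambda(2^{-2L\beta}\|v\|_2+n^{-2})\le\gamma\|v\|_2^2+\Lambda n^{\kappa-1}.\tag{8}$$

**Step 4: the other scales.** Telescope $P_Lw$, starting from $P_{\log_2J}w$. For fixed $x$, the term at level $\ell$ is a combination of the functions $\psi_c$ with coefficients at most $C2^{-\ell\beta}$. Writing $v_x=v(x,\cdot,\cdot)$, we get
$$\int vR\,P_Lw-\gamma\|v\|_2^2\le\sup_x\Phi(v_x),$$
where
$$\Phi(v_x)=C\sum_{\ell,\psi}2^{-\ell\beta}\sum_c\Big|\int v_x\psi_cR\Big|-\gamma\|v_x\|_2^2 .$$
The outer sum has $K_0\le C\log n$ terms, all with $J\le2^\ell\le n^{1/s}$.

Each section $g(\cdot\mid x,\cdot)$ lies in $\mathcal C$, so it is within $n^{-2}$ of some $h\in\mathcal N$. Round $h/\bar f-1$ toward zero to a multiple of $1/n$. In the notation of Section 4.2, the result is $\tilde v=n^{-1}\sum_{u\le n^2}e_u$, and
$$\|\tilde v-v_x\|_\infty\le2/n,\qquad \|\tilde v\|_2^2=n^{-2}\sum_u(2u-1)\|e_u\|_2^2 .$$
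In particular, $\Phi(v_x)\le\Phi(\tilde v)+\Lambda/n$.

For the functions $V_c$ built from $(\bar f,h,u,\ell,\psi)$, we have
$$2\mathbb EV_c=\int e_u\psi_cR,\qquad \mathbb E|V_c|\le C\alpha_c\log^2n\le a_c,$$
where the second bound uses $|e_u|=e_u^2$. Share the quadratic term of $\Phi$ equally among the $K_0$ pairs $(\ell,\psi)$. This gives
$$n\Phi(\tilde v)\le\sum_{\ell,\psi,u,c}\Big(C2^{-\ell\beta}|\mathbb EV_c|-\frac{\gamma u\alpha_c}{K_0n}\Big)\le\sum_{\ell,\psi,u}\frac{CK_0}{\gamma u}\,2^{-2\ell\beta}\sum_c\frac{n(\mathbb EV_c)^2}{\alpha_c}.$$

Choose $(h,u,\ell,\psi)$ to maximize $2^{-2\ell\beta}\mathcal E$, with $\mathcal E$ as in Lemma 4.1. This choice depends on neither $g$ nor the data. Since $\sum_{u\le n^2}1/u\le C\log n$, the last display, (7) and (8) give
$$n(\mathbb Ev-2\gamma\|v\|_2^2)\le\Gamma_i:=\Lambda_1(n^\kappa+2^{-2\ell\beta}\mathcal E)\qquad(g\in\mathcal G_i),\tag{9}$$
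for a fixed polylogarithmic factor $\Lambda_1\ge1$. If $s=0$, then $w=0$, and (9) holds with $h=\bar f$ and $\mathcal E=0$.

**Step 5: the larger model.** By (6) and (9),
$$\mathbb E\sqrt{\mathcal L(g)/\mathcal L(\bar f)}\le\exp\{(\Gamma_i-\gamma n\|v\|_2^2)/2\}.$$
Since $\int\bar f b_S=0$, we have $\|v\|_2\ge2^{-i^2}/\log^2n$. If $2^i<J_0$, this gives $\gamma n\|v\|_2^2\ge\sqrt n\ge2J^{s+2}$. If $2^i\ge J_0$, then (1) gives $|\mathcal G_i|\sqrt{w_i}\le Ce^{-J^{s+2}}$. In both cases, subadditivity of the square root yields
$$\mathbb E\sqrt{m(\mu_S^i)/\mathcal L(\bar f)}\le C\exp(\Gamma_i/2-J^{s+2}).$$
So, with probability at least $1-\log^{-2}n$,
$$\log\{m(\mu_S^i)/\mathcal L(\bar f)\}\le\Gamma_i-2J^{s+2}+\Lambda.\tag{10}$$

**Step 6: the smaller model.** Use the component chosen in Step 4, with $N=n$ and a dyadic $t$ between $5\Lambda_12^{-2\ell\beta}$ and $10\Lambda_12^{-2\ell\beta}$. Since $2^\ell\ge J_0$, we have $t\le\log^{-8}n$. Since $2^{\ell s}\le n$,
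$$2^{\ell s}t^2\le\Lambda2^{\ell(s-4\beta)}\le\Lambda n^\kappa .$$
Every CPD in this component is within a factor $1\pm\log^{-2}n$ of $\bar f$. Thus $\omega\ge c$ on it, by Step 1 and Lemma C.2. Lemma 4.1 and (4) give, with probability at least $1-C\log^{-2}n$,
$$\log\{M/\mathcal L(\bar f)\}\ge\Gamma_i-\Lambda n^\kappa-\Lambda J^{s+1}.\tag{11}$$
If $s=0$, the point mass at $\bar f$ gives (11) directly.

Subtract (11) from (10). As $J\ge J_0$ exceeds every power of $\log n$,
$$\log\{m(\mu_S^i)/M\}\le\Lambda n^\kappa-J^{s+2}\le\Lambda n^\kappa-J_0^2 .$$
A union bound and a sum over the at most $\log n$ levels complete the proof. ∎

## D Proof of Theorem 4.3

**Adaptation.** Let $f_0\ge1/L$ have $C^\alpha$ norm at most $L$. Approximate it at degree $2^i$ using Fact 2.1(b). Adding a multiple of $b_S$ of size at most $C2^{-i^2}$ ensures $|\int gb_S|\ge2^{-i^2}$. For large $i$, the result lies in $\mathcal C_S(2^i,i)$. Thus $\mathcal G_i$ contains a point within $C2^{-i\alpha}$ of $f_0$, uniformly in $f_0$. Its Kullback–Leibler divergence from $f_0$ is at most $C2^{-2i\alpha}$, and its mass is proportional to $w_i$. Taking $2^i\asymp\varepsilon^{-1/\alpha}$ verifies Definition 2.2.

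**Bounds on the evidence.** Let $f_0$, $T$ and $M$ be as in Appendix C. Put $Q=S\setminus T$ and $q=|Q|$. We claim that
$$m(\Pi_S)\ge cM\log^{-q}n\quad\text{w.h.p.},\tag{12}$$
and that, if $q\ge1$,
$$m(\Pi_S)\le Cm(\mu_S)+M\cdot O_P(\log^{-q}n).\tag{13}$$
Call a contribution *negligible* if it is at most $M/n$ w.h.p. By Lemmas C.1 and C.2, this holds for any measure of mass $O(e^{-n})$. It also holds for a measure of bounded mass carried by $O(\log n)$ half-spaces as in Lemma C.1(b), provided $\eta\ge cn^{-c_0/4}$.

*Proof of (12).* The case $q=0$ is immediate. Otherwise, note that a CPD with $\inf f<n^{-3}$ can only come from a component with $2\log^2N>n^3$. These components have total mass $O(e^{-n})$ and are negligible. For every other $f$ and every $r\ge1+4\log_2n$,
$$\mathcal L(f+2^{-r}\varphi_r)\ge(1-1/n)^n\mathcal L(f).$$
Summing the weights $r^{-1-q}$ proves (12).

*Proof of (13).* First consider $\nu_{T,Q}$. For $r\le(c_0/4)\log_2n$,
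$$\int(f+2^{-r}\varphi_r-f_0)\varphi_r=2^{-r-q-1}\ge cn^{-c_0/4},$$
so these terms are negligible. For larger $r$, Hölder continuity of $p(x_Q\mid x_T)$ and the independence $X_Q\perp Y\mid X_T$ give
$$|\mathbb E(\varphi_r\mid Y,X_T)|\le C2^{-r^2\min(\beta,1)}\le1/n .$$
Since $2^{-r}\le f$, the conditional mean of $\mathcal L(f+2^{-r}\varphi_r)$ given the $(Y,X_T)$ sample is at most $e\mathcal L(f)$. These terms therefore have total conditional mean at most $CM\log^{-q}n$, and Markov's inequality applies.

Next consider $\nu_{T',S\setminus T'}$ with $T'\ne T$.

- Suppose there is $k\in T'\setminus T$. The part with $\Delta(f)\le1/\log n$ has mass $O(e^{-n})$. On the rest, $|\int f\chi_{k,a}|>1/\log n$ for some $a\le\log n$. Both $f_0$ and any padding term are orthogonal to $\chi_{k,a}$. This part is therefore carried by $O(\log n)$ half-spaces with $\eta=1/\log n$.
- Suppose $T'\subsetneq T$. Choose a cosine product $\chi$ in $(y,x_T)$ that is nonconstant in some variable of $T\setminus T'$ and has $\int f_0\chi\ne0$. Every CPD with parents $T'$ is orthogonal to $\chi$. So is the padding, because $Q\ne\emptyset$. The measure lies in one half-space with constant $\eta$.

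In both cases the contribution is negligible, which proves (13).

**Conclusion.** For (a), apply (12) and Lemma C.2 to $Sk$, and Lemma C.1(a) to $S$. W.h.p.,
$$\log\operatorname{BF}\ge\sum_{i=1}^n\log\frac{p(X_j^{(i)}\mid X_{Sk}^{(i)})}{p(X_j^{(i)}\mid X_S^{(i)})}-o(n).$$
The summands have mean equal to the conditional mutual information, which is positive.

Under conditional independence, $S$ and $Sk$ have the same set $T$. Apply (12) to $S$, and apply (13) and Proposition 4.2 to $Sk$. W.h.p.,
$$\operatorname{BF}\le O_P(1/\log n)+C(\log n)^d\exp\{\Lambda n^{\kappa(|T|)}-J_0\}.$$
Since $\kappa(|T|)\le\kappa(|S|)$, this proves (b) and (c). ∎

## E Proof of Theorem 5.1

**Parts (a) and (b).** There are finitely many comparisons, each with $|S|\le d-2$. By Theorem 4.3, w.h.p. an addition is accepted exactly under conditional dependence, and a deletion exactly under conditional independence. In (b), this uses a sufficiently large $C(d,\beta)$ and the fact that the penalty is $o(n)$.

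On this event, Chickering's argument applies. When the forward phase stops, each node is independent of each non-descendant given its parents. Faithful distributions satisfy the composition property, so $p$ is Markov to the graph reached. Accepted deletions preserve this.

Theorem 4 of Chickering (2002) states that if every $d$-separation of $H$ holds in $G$, then $H$ can be reached from $G$ by covered edge reversals and edge additions. Apply it with $G$ the true DAG and $H$ the current one. If their classes differ, the last addition identifies a deletion from the current class that preserves the Markov property. That deletion is accepted, so the search can stop only at the true class.

**Part (c).** Apply Theorem 3.1 with $S=\{1,\dots,d\}\setminus\{j,k\}$ and with $\tau_n$ equal to $\log n$ plus the largest absolute penalty. Along the resulting subsequence, w.h.p. the posterior odds for adding $k\to j$, or $j\to k$, to the parent set $S$ are at least $n$.

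A DAG in the true class has no unshielded collider. It therefore has $j$ or $k$ as a sink, with parents $S$. Its posterior probability is thus at most $1/n$, and the forward phase cannot stop at its class.

The backward phase could enter the true class only by deleting the edge $jk$ from a complete DAG. To avoid creating an unshielded collider, that DAG must have $j$ or $k$ last. Such a deletion has odds at most $1/n<\lambda$ and is refused. ∎
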